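# A Short Convergence Proof for the Cutting-Plane Method with Epigraph Approximation and Discarding of Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cutting method of Zabotin and Yarullin minimizes a finite convex function over a convex compact set in Euclidean space. Its iteration point is an arbitrary point of a level set of the current model, with level parameters bounded away from one, and cuts may be discarded whenever an accuracy test is passed. We give a short proof of its convergence theorems under the original assumptions. Unless the method stops at a solution, the values at all iteration points converge to the optimum if discarding eventually ceases, and the values at the points passing the test converge if the tolerances are positive and tend to zero. The proof consists of one inequality and the pigeonhole principle. For positive tolerances it also bounds the number of iterations between updates.

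## 1. INTRODUCTION

Cutting methods, among them Kelley's method [1] and the level method [2], replace the epigraph of a convex function by a simpler set and refine that set by one cut at each iteration. Since the cuts accumulate, rules for dropping them have long been studied (see, e.g., [3, 4]). Zabotin and Yarullin [5] proposed a method that contains both Kelley's method and the level method and allows all old cuts to be dropped whenever the current function value is close enough to the current lower bound.

The usual way to justify such methods is to show that the iteration points stay apart as long as the gap between the *best* value found and the lower bound is large. Estimates of this kind appear in [2] for the level method and in [6] for its mixed-integer variants. Lan [7, Proposition 1] turns such an estimate into a count of iterations for Kelley's method, crediting the construction to Ruszczyński.

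For the method of [5], control of the best value is not enough, because both its test and its convergence theorem concern the *current* value. The proof in [5] therefore has two stages, each an argument by contradiction with its own convergent subsequence. The first shows that the gap for the best value vanishes. The second uses this fact and the monotonicity of both bounds to treat the current value. We know of no other proof in this generality.

Here both stages are replaced by one direct step. We compare the function value at an *earlier* point with the lower bound at a *later* iteration. The optimal value lies between the two, so a single estimate of their difference controls both errors. The ingredients of this estimate are already present in formulas (A.9) and (A.12) of [5], and for Kelley's method the estimate is an intermediate line in the proof of [7, Proposition 1]. The simplification consists in keeping the earlier value, rather than replacing it by the best one, and applying the estimate at both indices. No result of the works mentioned above is used in the proofs.

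## 2. PROBLEM SETTING

We consider the problem

$$\min\{f(x): x\in D\},\tag{1}$$

where $f:R_n\to R_1$ is convex and $D$ is a nonempty convex compact subset of the Euclidean space $R_n$. Denote its optimal value by $f^*$ and its solution set by $X^*$, fix $x^*\in X^*$, and put $K=\{0,1,\ldots\}$.

We use the standard facts that a finite convex function on $R_n$ is continuous and has a nonempty subdifferential $\partial f(x)$ at every point [8, Theorems 10.1 and 23.4]. A nonzero $a\in\partial f(x)$ satisfies $\|a\|\leqslant f(x+a/\|a\|)-f(x)$. By continuity of $f$ and compactness of $D$, there is therefore a number $\theta>0$ such that

$$\|a\|\leqslant\theta\qquad\forall a\in\partial f(x),\quad x\in D.\tag{2}$$

## 3. THE CUTTING METHOD AND DISCUSSION

We recall the method of [5]. Its initial data are a closed convex set $M_0\subset R_{n+1}$ containing $\{(x,\gamma):x\in D,\ \gamma\geqslant f(x)\}$ and numbers

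$$\varepsilon_0\geqslant0,\qquad \alpha_0\leqslant f^*\leqslant\beta_{-1},\qquad 0<\overline\lambda<1.$$

The counters $i$ and $k$ start at zero.

1. Compute a minimizer $(y_i,\gamma_i)$ in
$$\min\{\gamma:(x,\gamma)\in M_i,\ x\in D,\ \gamma\geqslant\alpha_i\}.\tag{3}$$
Stop if $f(y_i)=\gamma_i$.

2. Take any $\lambda_i\in(0,\overline\lambda\,]$ and put
$$\beta_i=\min\{\beta_{-1},f(x_0),\ldots,f(x_{i-1})\},\qquad l_i=(1-\lambda_i)\gamma_i+\lambda_i\beta_i,\tag{4}$$
$$U_i=\{x\in D:(x,\gamma)\in M_i\text{ for some }\gamma\leqslant l_i\}.$$

3. Take any $x_i\in U_i$.

4. If
$$f(x_i)-\gamma_i>\varepsilon_k,\tag{5}$$
put $Q_i=M_i$. Otherwise perform an *update*: record
$$i_k=i,\qquad z_k=x_i,\qquad\sigma_k=\gamma_i,\tag{6}$$
take any closed convex set $Q_i\subset R_{n+1}$ containing $(x^*,f^*)$, take $\varepsilon_{k+1}\geqslant0$, and replace $k$ by $k+1$.

5. With any $a_i\in\partial f(x_i)$, form
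$$M_{i+1}=Q_i\cap\{(x,\gamma):f(x_i)+\langle a_i,x-x_i\rangle\leqslant\gamma\}.\tag{7}$$

6. Put $\alpha_{i+1}=\gamma_i$, replace $i$ by $i+1$, and return to step 1.

**Remark 1.** Formula (4) is the recursion for $\beta_i$ from [5] written out. At an update, the choice $Q_i=R_{n+1}$ discards all earlier cuts, while $Q_i=M_i$ keeps them. When all cuts are kept, $x_i=y_i$ corresponds to Kelley's method, and projecting $x_{i-1}$ onto $U_i$ corresponds to the level method.

Lemma 1 shows that every step can be carried out and that $\gamma_i$ is a lower bound for $f^*$. (The lemmas and the proofs of the theorems are in the Appendix.) It also justifies the stopping rule.

**Theorem 1.** *If the method stops at iteration $i$, then $y_i\in X^*$.*

## 4. CONVERGENCE OF THE METHOD

From now on the method is assumed not to stop, so that $x_i$ and $\gamma_i$ are defined for all $i\in K$. Put $C=\theta/(1-\overline\lambda)$. For $\varepsilon>0$, let $N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon/C$ into which $D$ can be partitioned. This number is finite because $D$ is bounded.

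The argument rests on the inequality

$$f(x_i)-\gamma_j\leqslant C\|x_i-x_j\|,\tag{8}$$

which holds for $i<j$ if nothing is discarded between these iterations (Lemma 2). Thus, when two such points are close, the earlier one is nearly optimal and the lower bound at the later one is nearly exact.

Theorems 2–4 are the theorems of [5] with the same numbers, except that the bound (9) is added. We begin with the case in which discarding eventually ceases.

**Theorem 2.** *If there is an index $\tilde i$ such that $Q_i=M_i$ for all $i\geqslant\tilde i$, then*

$$\lim_{i\to\infty}f(x_i)=f^*,\qquad\lim_{i\to\infty}\gamma_i=f^*.$$

In the next two theorems the sets $Q_{i_k}$ are arbitrary, subject only to step 4.

**Theorem 3.** *If all the numbers $\varepsilon_k$ are chosen positive, then the update (6) takes place for every $k\in K$. Moreover, with $i_{-1}=-1$,*

$$i_k-i_{k-1}\leqslant2N(\varepsilon_k/2)+1.\tag{9}$$

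**Theorem 4.** *If all the numbers $\varepsilon_k$ are chosen positive and $\varepsilon_k\to0$, then*

$$\lim_{k\to\infty}f(z_k)=f^*,\qquad\lim_{k\to\infty}\sigma_k=f^*.$$

Since $D$ is compact and $f$ is continuous, the distance to $X^*$ also tends to zero, from $x_i$ in Theorem 2 and from $z_k$ in Theorem 4.

**Remark 2.** If $D$ lies in a cube with edge $d>0$, subdividing the cube gives $N(\varepsilon)\leqslant\lceil Cd\sqrt n/\varepsilon\rceil^n$, which makes (9) explicit. This bound is exponential in $n$, but it holds for every choice of $x_i\in U_i$. The dimension-free estimate of [2] relies on choosing $x_i$ by projection.

## 5. CONCLUSION

The convergence theorems of [5] follow, under their original assumptions, from inequality (8) and a finite partition of the feasible set. The proof needs no subsequences, no preliminary convergence of the best value, and no monotonicity of the lower bounds. For positive tolerances, the same count bounds the number of cuts added between consecutive updates.

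## APPENDIX

**Lemma 1.** *At every iteration reached by the method, problem (3) has a solution, $y_i\in U_i$, and*

$$\gamma_i\leqslant f^*.\tag{A.1}$$

**Proof of Lemma 1.** We show by induction that $(x^*,f^*)$ is feasible in (3). For $i=0$ this holds by the choice of $M_0$ and $\alpha_0$. Suppose that it holds at iteration $i$. The feasible points with $\gamma\leqslant f^*$ then form a nonempty compact set, so the minimum is attained and (A.1) holds. Since $\beta_i\geqslant f^*\geqslant\gamma_i$, we have $l_i\geqslant\gamma_i$, and hence $y_i\in U_i$.

The point $(x^*,f^*)$ belongs to $Q_i$ in both cases of step 4, and it satisfies the cut in (7) by the subgradient inequality. Also, $\alpha_{i+1}=\gamma_i\leqslant f^*$. So it is feasible at iteration $i+1$. ∎

**Proof of Theorem 1.** Since $y_i\in D$, (A.1) gives $f^*\leqslant f(y_i)=\gamma_i\leqslant f^*$. ∎

**Lemma 2.** *Let $I\subset K$ be a finite or infinite set of consecutive indices such that $Q_i=M_i$ for all $i\in I$. Then (8) holds for all $i<j$ in $I$. For every $\varepsilon>0$, each of the two inequalities*

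$$f(x_i)>f^*+\varepsilon,\qquad\gamma_i<f^*-\varepsilon\tag{A.2}$$

*holds for at most $N(\varepsilon)$ indices $i\in I$.*

**Proof of Lemma 2.** Let $i<j$ belong to $I$. By (7), $M_j\subset M_{i+1}$, so every point of $M_j$ satisfies the cut made at $x_i$. Since $x_j\in U_j$ and $\beta_j\leqslant f(x_i)$, we obtain

$$f(x_i)+\langle a_i,x_j-x_i\rangle\leqslant l_j\leqslant(1-\lambda_j)\gamma_j+\lambda_jf(x_i).$$

Hence $(1-\lambda_j)(f(x_i)-\gamma_j)\leqslant\langle a_i,x_i-x_j\rangle\leqslant\theta\|x_i-x_j\|$ by (2). As $1-\lambda_j\geqslant1-\overline\lambda>0$, this gives (8).

Partition $D$ into $N(\varepsilon)$ cells of diameter at most $\varepsilon/C$. If $i<j$ belong to $I$ and $x_i$, $x_j$ lie in the same cell, then $f(x_i)-\gamma_j\leqslant\varepsilon$ by (8). Since $\gamma_j\leqslant f^*\leqslant f(x_i)$, it follows that

$$f(x_i)\leqslant f^*+\varepsilon,\qquad\gamma_j\geqslant f^*-\varepsilon.$$

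So, among the iterations in $I$ that visit a given cell, only the last (if there is one) can satisfy the first inequality in (A.2), and only the first can satisfy the second. ∎

**Proof of Theorem 2.** Apply Lemma 2 to $I=\{i\in K:i\geqslant\tilde i\}$ and use (A.1). For every $\varepsilon>0$, all but finitely many indices $i$ satisfy

$$f^*-\varepsilon\leqslant\gamma_i\leqslant f^*\leqslant f(x_i)\leqslant f^*+\varepsilon.$$

This proves both limits. ∎

**Proof of Theorem 3.** We use induction on $k$. Suppose that $i_{k-1}$ is defined, and let $I$ consist of the indices after $i_{k-1}$ that precede the next update (all later indices, if there is no next update). For $i\in I$, inequality (5) holds. Hence $Q_i=M_i$, and at least one of the inequalities (A.2) holds with $\varepsilon=\varepsilon_k/2$. By Lemma 2, $I$ has at most $2N(\varepsilon_k/2)$ elements. Therefore $i_k$ exists and satisfies (9). ∎

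**Proof of Theorem 4.** By Theorem 3, $z_k$ and $\sigma_k$ are defined for all $k$. By (A.1) and the failure of (5) at $i=i_k$,

$$\sigma_k\leqslant f^*\leqslant f(z_k)\leqslant\sigma_k+\varepsilon_k.$$

Thus both $f(z_k)$ and $\sigma_k$ lie within $\varepsilon_k$ of $f^*$, and $\varepsilon_k\to0$. ∎
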